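# Tight Approximation Bounds for Generalized Multinomial Models with Composite Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the likelihood of a generalized multinomial model can be optimized in polynomial time on worst-case data. Suppose that every selected set has at most $k$ cells, and take as benchmark the best parameter whose entries differ by a factor of at most $B\ge k$. One linear program yields an estimate, of unrestricted range, whose negative log-likelihood is within a factor $O(k^2\ln^{3/2}B)\exp\sqrt{2\ln k\ln B}$ of the benchmark. For each fixed $k\ge2$, this factor is optimal up to $O(\ln^2B)$ unless P = NP; the proof uses the recently announced Unique Games Theorem. A second lower bound needs only the hardness of approximating vertex cover. For every $\varepsilon>0$, it is NP-hard to tell whether the uniform vector, where the Markov chain algorithm of Gu and Yin starts, is an exact maximum likelihood estimator, or whether some vector has negative log-likelihood at most $\varepsilon$ per observation. Both lower bounds hold with an irreducible chain and, for $k=2$, in the horse-plus-jockey model.

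## 1. Introduction

Choices among groups arise in team sports, in multi-class classification (Huang et al., 2006) and in censored and truncated samples (Turnbull, 1976). Gu & Yin (2019) treat such data, together with the Bradley–Terry and Plackett–Luce models, as generalized multinomial models. They compute the maximum likelihood estimator (MLE) by repeatedly solving for the stationary distribution of a Markov chain. Their experiments include horse races in which a runner's strength is the sum of a horse's and a jockey's.

We ask how much of the likelihood any polynomial-time method can recover. The answer depends on the size $k$ of the selected sets and on the dynamic range $B$ of the benchmark. For fixed $k\ge2$, the best approximation ratio for the negative log-likelihood is

$$\rho(k,B)=\exp\sqrt{2\ln k\,\ln B}$$

up to powers of $\ln B$. A linear program attains this ratio, and a reduction from Unique Games shows that improving it is NP-hard. When the range is large enough, we prove more: unless P = NP, no polynomial-time algorithm can always improve on the uniform starting point, even on data that admit an almost perfect fit. All results concern worst-case data.

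Section 2 fixes the problem and reviews earlier work. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 some open questions. The proofs follow the references, in the Supplementary Material.

## 2. Generalized Multinomial Models

### 2.1. Framework

There are $d$ basic cells with positive probabilities $\mathbf p=(p_1,\dots,p_d)^T$, and we write $p(S)=\sum_{i\in S}p_i$. Observation $j\in\{1,\dots,n\}$ consists of the union $\mathcal C^j$ of its candidate sets and the selected set $A^j\subset\mathcal C^j$. Its likelihood is $p(A^j)/p(\mathcal C^j)$. Let $U^j=\mathcal C^j\setminus A^j$. We assume $U^j\neq\emptyset$, since other observations have likelihood one. The *loss* is the negative log-likelihood per observation,

$$\mathcal L(\mathbf p)=\frac1n\sum_{j=1}^n\mathcal L_j(\mathbf p),\qquad \mathcal L_j(\mathbf p)=\ln\Big(1+\frac{p(U^j)}{p(A^j)}\Big).\tag{1}$$

It is invariant under scaling, so we normalize $\mathbf p$ only when convenient. A ranking of teams is a sequence of such observations.

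The *range* of $\mathbf p$ is $\max_ip_i/\min_ip_i$. Let $\mathcal L_B^*$ be the least loss among vectors of range at most $B$. If an MLE has range at most $B$, then $\mathcal L_B^*$ is its loss. An algorithm has *ratio* $r$ if its output always has loss at most $r\mathcal L_B^*$. The output itself may have any range. The uniform vector $\mathbf u$ has ratio at most $B$, because $\ln(1+t)\le B\ln(1+t/B)$.

### 2.2. Existing Methods

Two cases of (1) are convex. If every $A^j$ is a single cell, the loss is convex in $\ln\mathbf p$. If every $\mathcal C^j$ contains all cells, it is convex on the simplex. Iterative methods for the likelihood equations include the self-consistency algorithm (Turnbull, 1976), the MM algorithm (Hunter, 2004), the update of Huang et al. (2006) and the weaver algorithms (Dong & Yin, 2018). Fang et al. (2026) survey recent work on Bradley–Terry models.

The method of Gu & Yin (2019) extends that of Maystre & Grossglauser (2015). Let $W_i=\{j:i\in A^j\}$ and $L_i=\{j:i\in U^j\}$. Their chain moves from cell $i$ to cell $i'$ at rate

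$$\sum_{j\in L_i\cap W_{i'}}\frac{p_{i'}}{p(A^j)\,p(\mathcal C^j)}.\tag{2}$$

Starting from $\mathbf u$, they iterate the map $T$ that sends $\mathbf p$ to the stationary distribution of this chain. Their Theorem 1 asserts that the MLE is the only fixed point of $T$ when the chain is ergodic. Section 4.1 shows that this fails for composite cells. We know of no published approximation ratio or inapproximability bound for (1) in the nonconvex case.

The closest results concern constraint satisfaction. An observation with small loss resembles a Horn clause: if a loser is strong, then some winner is strong. Zwick (1998) rounds a linear program for almost-satisfiable Horn formulas on a geometric scale, and Guruswami & Zhou (2012) prove a matching Unique Games lower bound. The geometric scales in our algorithm and in our hard instances come from these papers.

Guruswami et al. (2011) prove that beating a random ordering is Unique Games hard for every ordering constraint; Makarychev (2026) gives recent algorithms for nearly satisfiable instances. These results count violated constraints, whereas (1) charges for the size of each violation and for each small margin. The difference matters: single-cell comparisons are hard to order but easy to fit.

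Our Theorem 2 follows the reduction scheme of Khot et al. (2007), and borrows from Guruswami et al. (2011) the idea of cutting an ordering at a quantile. Theorem 3 amplifies a covering gap by self-composition, a standard device, to obtain a gap of the kind known for Horn deletion (Khanna et al., 2001).

## 3. Linear Programming Based Algorithm

Fix integers $B\ge k\ge2$. Let $m$ be the least integer with $k^{m(m+1)/2}>B$. Then $m\ge2$ and

$$\sqrt{2\log_kB}-\tfrac12<m\le\sqrt{2\log_kB}+1,\qquad\text{so}\qquad k^{-1/2}\rho<k^m\le k\rho,\tag{3}$$

where $\rho=\rho(k,B)$.

> **Algorithm 1** Linear programming based algorithm
>
> **Input:** Observations with $|A^j|\le k$, and the bound $B$.
>
> 1. Set $\lambda=k(1+1/m)$ and $\beta=m\lceil\log_2(kB)\rceil$.
> 2. Minimize $\sum_j\xi_j$ over $x_i\ge1$ and $\xi_j\ge0$, subject to
> $$\lambda x_i\le x(A^j)+\xi_j\qquad\text{for all }j\text{ and all }i\in U^j.$$
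> 3. Return $\tilde{\mathbf p}$ with $\tilde p_i\propto x_i^{\beta}$.

The steps can be read as follows. A sum of $k$ terms exceeds its largest term by a factor of at most $k$. A constraint with $\xi_j=0$ therefore forces some winner to be stronger than all losers, and the power $\beta$ widens this margin.

To compare with a benchmark, we sort its cells into $m$ levels and put $x_i=\lambda^a$ on level $a$. A violated constraint on level $a$ costs about $k^a$. If that level spans a factor $k^{m-a}$, the benchmark loses about $k^{a-m}$ on the same observation. The ratio is then about $k^m$ on every level, and together the levels span $k^{m(m+1)/2}$.

**Theorem 1** *Let $B\ge k\ge2$, and suppose that $|A^j|\le k$ for all $j$. Algorithm 1 runs in time polynomial in the size of the data and in $\log B$, and*

$$\mathcal L(\tilde{\mathbf p})\le\big(1+4k^2\beta\rho\big)\,\mathcal L_B^*=O\big(k^2\ln^{3/2}B\big)\,\rho(k,B)\,\mathcal L_B^*.$$

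The ratio does not depend on $d$, on $n$, or on the number and sizes of the unselected candidate sets. For horse-plus-jockey races it applies with $k=2$.

## 4. Lower Bounds

### 4.1. Balanced Data

We call a data set *balanced $k$-role data* if it has three properties.

1. The cells are divided into $k$ roles. Each observation is a contest between two disjoint teams, and each team has one cell of each role.
2. Every cell wins as often as it loses: $|W_i|=|L_i|$.
3. The chain (2) is irreducible. It is then ergodic once it is given positive holding probabilities.

For $k=2$ the roles are horse and jockey. At $\mathbf u$, each contest adds the same rate to all $k^2$ of its loser–winner pairs. Property 2 therefore gives $T(\mathbf u)=\mathbf u$. On balanced data the Markov chain algorithm stops immediately, with loss $\ln2$.

**Example.** Take four horses and four jockeys, and write $ab$ for horse $a$ with jockey $b$. The six results

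$$22\succ11,\quad33\succ22,\quad44\succ33\ \text{(twice)},\quad13\succ44,\quad31\succ44$$

are balanced, and $\mathbf u$ has likelihood $1/64<0.016$. Give the horses, and likewise the jockeys, the strengths $1,10,100,70$. The likelihood becomes $(10/11)^2(7/17)^2(101/241)^2>0.024$.

Thus a fixed point with an ergodic chain need not be an MLE. The regularity conditions of the convergence theorem of Gu & Yin (2019) must exclude such data.

### 4.2. Optimality of the Ratio

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For fixed integers $B\ge k\ge2$, Unique Games with sufficiently small completeness and soundness errors reduces in polynomial time to balanced $k$-role data such that:*

*(a) nearly satisfiable games give $\mathcal L_B^*\le4k^{5/2}\sqrt{\log_kB}\,\big/\,\rho(k,B)$;*

*(b) games of small value give $\mathcal L(\mathbf p)\ge c_0k^{-22}$ for every $\mathbf p$, of any range.*

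The hardness of Unique Games was conjectured by Khot (2002) and is proved in a recent preprint (OpenAI, 2026). Section B of the supplement states the result. Combining it with Theorems 1 and 2 gives the following.

**Corollary** *Fix $k\ge2$. If P ≠ NP, then, given the Unique Games Theorem, the best ratio attainable in polynomial time on data with $|A^j|\le k$ lies between*

$$\Omega_k\big(\ln^{-1/2}B\big)\,\rho(k,B)\qquad\text{and}\qquad O_k\big(\ln^{3/2}B\big)\,\rho(k,B).$$

*In particular, it is $\exp\big((1+o(1))\sqrt{2\ln k\ln B}\big)$ as $B\to\infty$.*

Indeed, an algorithm whose ratio is below the quotient of the bounds in (b) and (a) would distinguish the two cases.

### 4.3. Optimality of the Starting Point

Theorem 2 leaves room for an algorithm that always improves somewhat on $\mathbf u$. The next result removes that possibility at larger ranges. It does not use Unique Games.

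**Theorem 3** *Fix $k\ge2$ and $\varepsilon\in(0,1/2)$. There is $B$ with $\ln B=O_k(\varepsilon^{-C})$, where $C$ is an absolute constant, such that it is NP-hard to distinguish the following cases for balanced $k$-role data:*

*(a) $\mathcal L_B^*\le\varepsilon$;*

*(b) $\mathbf u$ is an MLE, that is, $\mathcal L(\mathbf p)\ge\ln2$ for every $\mathbf p$.*

There is no error term in (b). Suppose we are promised a vector with likelihood at least $e^{-\varepsilon n}$. It is still NP-hard to find any vector whose likelihood exceeds the value $2^{-n}$ of a fair coin.

## 5. Conclusion

With single-cell winners, maximum likelihood is a convex problem. With winning sets of $k\ge2$ cells, the price of polynomial time on worst-case data is $\exp\sqrt{2\ln k\ln B}$, up to powers of $\ln B$, and one linear program attains it. Ergodicity of the chain does not lower this price. The lower bounds say nothing about data sampled from the model.

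Three questions remain. The two sides of the corollary differ by a factor $\ln^2B$. We have not determined the best ratio when the output must also have range at most $B$. Finally, if P ≠ NP, Theorem 1 shows that Theorem 3 needs $\ln B\ge(1-o(1))\ln^2(1/\varepsilon)/(2\ln k)$, while our construction takes $\ln B$ polynomial in $1/\varepsilon$.

## References

Chlebík, M. and Chlebíková, J. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354(3):320–338, 2006.

Dong, F. and Yin, G. Maximum likelihood estimation for incomplete multinomial data via the weaver algorithm. *Statistics and Computing*, 28(5):1095–1117, 2018.

Fang, S., Han, R., Luo, Y., and Xu, Y. Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727, 2026.

Gu, J. and Yin, G. Fast algorithm for generalized multinomial models with ranking data. In *ICML*, PMLR 97, 2019.

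Guruswami, V. and Zhou, Y. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing*, 8:239–267, 2012.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40(3):878–914, 2011.

Huang, T.-K., Weng, R. C., and Lin, C.-J. Generalized Bradley-Terry models and multi-class probability estimates. *Journal of Machine Learning Research*, 7:85–115, 2006.

Hunter, D. R. MM algorithms for generalized Bradley-Terry models. *The Annals of Statistics*, 32(1):384–406, 2004.

Khanna, S., Sudan, M., Trevisan, L., and Williamson, D. P. The approximability of constraint satisfaction problems. *SIAM Journal on Computing*, 30(6):1863–1920, 2001.

Khot, S. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

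Makarychev, Y. Approximation algorithms for satisfiable and nearly satisfiable ordering CSPs. arXiv:2603.30020, 2026.

Maystre, L. and Grossglauser, M. Fast and accurate inference of Plackett–Luce models. In *NIPS*, 2015.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010. arXiv:math/0503503.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

Turnbull, B. W. The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B*, 38(3):290–295, 1976.

Zwick, U. Finding almost-satisfying assignments. In *STOC*, 1998.

## Supplementary Material

For integers $0\le a\le h$, put $H_h(a)=k^{ah-a(a-1)/2}$. Then

$$H_h(0)=1,\qquad H_h(a+1)/H_h(a)=k^{h-a},\qquad H_h(h)=k^{h(h+1)/2}.$$

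In the reductions, a *unit* is a team of $k$ cells, one of each role. A *draw* between two teams is a pair of contests with one win for each side. Draws do not affect property 2 of Section 4.1.

### A. Proof of Theorem 1

Fix $\mathbf p$ of range at most $B$, scaled so that $\min_ip_i=1$.

**Lemma 1** *The linear program has value at most $4k^{m+2}\sum_j\mathcal L_j(\mathbf p)$.*

*Proof.* Since $H_m(m)>B$, each cell $i$ has a level $a\in\{0,\dots,m-1\}$ with $H_m(a)\le p_i<H_m(a+1)$. Put $x_i=\lambda^a$.

Consider observation $j$, and let $a$ be the highest level in $U^j$. If $A^j$ contains a cell of higher level, then $\xi_j=0$ is feasible. Otherwise take $\xi_j=\lambda^{a+1}$. This is feasible, and it is at most $ek^{a+1}$ because $a+1\le m$. In this case

$$\frac{p(U^j)}{p(A^j)}\ge\frac{H_m(a)}{kH_m(a+1)}=k^{a-m-1}.$$

As $\ln(1+t)\ge t\ln2$ on $[0,1]$, we get $\mathcal L_j(\mathbf p)\ge k^{a-m-1}\ln2$. Hence $\xi_j\le(e/\ln2)k^{m+2}\mathcal L_j(\mathbf p)$, and $e/\ln2<4$. ∎

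**Lemma 2** *If $(x,\xi)$ is feasible and $\tilde p_i\propto x_i^\beta$, then $\mathcal L_j(\tilde{\mathbf p})\le\mathcal L_j(\mathbf p)+\beta\xi_j/k$ for all $j$.*

*Proof.* Let $X_A$ and $X_U$ be the largest values of $x$ on $A^j$ and $U^j$. Since $X_A\ge1$,

$$\lambda X_U\le kX_A+\xi_j\le kX_Ae^{\xi_j/k}.$$

Also $(1+1/m)^\beta\ge2^{\beta/m}\ge kB$. Therefore

$$\frac{\tilde p(U^j)}{\tilde p(A^j)}\le|U^j|\Big(\frac{X_U}{X_A}\Big)^{\beta}\le e^{\beta\xi_j/k}\frac{|U^j|}{kB}\le e^{\beta\xi_j/k}\frac{p(U^j)}{p(A^j)}.$$

Now use $\ln(1+e^st)\le s+\ln(1+t)$ for $s,t\ge0$. ∎

The two lemmas give $\mathcal L(\tilde{\mathbf p})\le(1+4\beta k^{m+1})\mathcal L(\mathbf p)$. By (3), $k^{m+1}\le k^2\rho$ and $\beta=O(\ln^{3/2}B)$. An optimal solution of polynomial bit length can be found in polynomial time, and so can its $\beta$-th powers. ∎

### B. Proof of Theorem 2

#### B.1. Results Used

A unique game is a bipartite multigraph $(\mathcal V,\mathcal W,E)$ with a permutation $\pi_e$ of $[N]$ on each edge. A labeling $\Lambda$ satisfies $e=(v,w)$ if $\Lambda(v)=\pi_e(\Lambda(w))$. The value of the game is the largest fraction of edges that a labeling satisfies.

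**Unique Games Theorem** (OpenAI, 2026, Theorem 1.1). *For every $\zeta\in(0,1/2)$ there is $N$ such that it is NP-hard to distinguish games with label set $[N]$ and value at least $1-\zeta$ from those with value at most $\zeta$.*

We may assume that all $v\in\mathcal V$ have the same degree $\Delta$. To see this, start from error $\zeta/2$ and put $\Delta=\lceil2|E|/\zeta\rceil$. Replace each $v$ by $\deg v$ copies, each with $\Delta$ edges spread as evenly as possible over the edges of $v$. The value changes by at most $\zeta/2$.

Let $(\Omega,\mu)$ be a finite probability space with positive atoms. A function $g$ on $(\Omega^N,\mu^N)$ has an orthogonal Efron–Stein decomposition $g=\sum_{J\subseteq[N]}g_J$. The influence of coordinate $i$ is $\sum_{J\ni i}\|g_J\|^2$, and the noise stability is $\mathbb S_t(g)=\sum_Jt^{|J|}\|g_J\|^2$.

We use Theorem 4.4 of Mossel et al. (2010). For $g$ with values in $[0,1]$, influences at most $\tau$ and fixed $t\in[0,1)$, it bounds $\mathbb S_t(g)$ by the stability of a Gaussian half-line of measure $\mathbb Eg$, plus an error. The error tends to zero with $\tau$, at a rate depending only on $\mu$ and $t$. By Gaussian hypercontractivity, the half-line has stability at most $(\mathbb Eg)^{2/(1+t)}$.

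Define

$$I_i(g)=\sum_{J\ni i}(3/4)^{|J|}\|g_J\|^2.$$

These are the influences of $\bar g=\sum_J(3/4)^{|J|/2}g_J$. The function $\bar g$ is $g$ smoothed by the noise operator, so it has the same mean and also takes values in $[0,1]$. Applying the theorem to $\bar g$ with $t=2/3$ gives the form we need.

**Fact.** *For every $\alpha>0$ there is $\tau\in(0,1)$, independent of $N$, with the following property. If $g:\Omega^N\to[0,1]$ has $\mathbb Eg\le\alpha$ and $\max_iI_i(g)\le\tau$, then $\mathbb S_{1/2}(g)\le2\alpha^{6/5}$.*

Note that $\sqrt{I_i}$ is a seminorm bounded by the $L^2$ norm, and that $\sum_iI_i(g)\le2\|g\|^2$.

#### B.2. A Renewal Chain

Let $h=m-1\ge1$, so that $H_h(h)\le B$. Put $\Omega=\{0,\dots,h\}$ and $a^+=\min(a+1,h)$. Let $M$ be the Markov kernel that sends $a$ to $a^+$ with probability $1/k$, and to $0$ otherwise. Its stationary law is

$$\mu(a)=(1-1/k)k^{-a}\quad(a<h),\qquad\mu(h)=k^{-h}.$$

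**Lemma 3** *Every $g:\Omega^N\to\mathbb R$ satisfies $\|M^{\otimes N}g\|^2\le\mathbb S_{1/2}(g)$.*

*Proof.* Let $f:\Omega\to\mathbb R$ have mean zero. Then so does $(Mf)(a)=f(a^+)/k+(1-1/k)f(0)$. Stationarity gives $\mathbb Ef^2\ge\mathbb Ef(a^+)^2/k$. Hence

$$\|Mf\|^2=k^{-2}\operatorname{Var}f(a^+)\le\|f\|^2/k.$$

Since $M$ also fixes constants, $M^{\otimes N}$ preserves each Efron–Stein subspace. On the subspace indexed by $J$, it multiplies squared norms by at most $k^{-|J|}\le2^{-|J|}$. ∎

#### B.3. The Reduction

Put $\alpha=(12k^2)^{-10}$ and $\delta=\alpha/(4k)$, and take $\tau$ from the Fact. Choose $\zeta\in(0,1/2)$ so that

$$\zeta<\frac{\tau^3}{1152k},\qquad(1-1/k)^{1/\zeta}\le\delta,\qquad(2k+1)\zeta\ln(1+B)\le k^{1-h}.\tag{4}$$

The cells are the tuples $(w,\mathbf x,l,b)\in\mathcal W\times\Omega^N\times[k]\times\{0,1\}$, and $l$ is the role. For an edge $e$, let $w(e)$ be its endpoint in $\mathcal W$, and let $\mathbf x^e=(x_{\pi_e(1)},\dots,x_{\pi_e(N)})$. Generate a random contest as follows.

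1. Choose a uniform $v\in\mathcal V$, independent uniform edges $e_1,\dots,e_k,f_1,\dots,f_k$ at $v$, and a uniform bit $b$.
2. Choose $\mathbf x\sim\mu^N$. Independently for each $i\in[N]$, choose a uniform role $l_i$. Set $(\mathbf y_l)_i=x_i^+$ if $l=l_i$, and $(\mathbf y_l)_i=0$ otherwise.
3. Record that the team $\{(w(e_l),\mathbf y_l^{e_l},l,b)\}_{l\in[k]}$ beats the team $\{(w(f_l),\mathbf x^{f_l},l,1-b)\}_{l\in[k]}$.

The bit makes the teams disjoint. Given $\mathbf x$, each $\mathbf y_l$ is one step of $M^{\otimes N}$. Hence the winner and the loser of role $l$ have the same distribution, which gives property 2.

All probabilities are multiples of $1/(2|\mathcal V|\Delta^{2k}k^{(h+1)N})$. A list of polynomially many contests therefore realizes this distribution exactly.

To obtain irreducibility, enumerate the units $\{(w,\mathbf x,l,b)\}_{l\in[k]}$ and add a draw between each consecutive pair. Repeat the main list until these added contests form at most a fraction $\zeta$ of the data. The result is balanced $k$-role data.

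#### B.4. Proof of (a)

Let $\Lambda$ satisfy a fraction at least $1-\zeta$ of the edges. Give cell $(w,\mathbf x,l,b)$ the strength $H_h(x_{\Lambda(w)})$. This vector has range at most $B$.

Suppose that all $2k$ edges of a contest are satisfied, and let $a=x_{\Lambda(v)}$. The losers have total strength $kH_h(a)$, and one winner has strength $H_h(a^+)$. The loss is therefore at most $k^{1-h+a}$, also when $a=h$. These contests contribute at most

$$\sum_{a=0}^h\mu(a)k^{1-h+a}\le(h+1)k^{1-h}.$$

The remaining contests form a fraction at most $(2k+1)\zeta$ of the data, and each has loss at most $\ln(1+B)$. By (4) and (3),

$$\mathcal L_B^*\le(h+2)k^{1-h}=(m+1)k^{2-m}\le4k^{5/2}\sqrt{\log_kB}\,/\,\rho.$$

#### B.5. Proof of (b)

Suppose the game has value at most $\zeta$. A random labeling satisfies a fraction $1/N$ of the edges in expectation, so $N\ge1/\zeta$. By (4), every atom of $\mu^N$ is at most $\delta$.

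Fix any $\mathbf p$, and sort the cells by decreasing strength, breaking ties in a fixed way. Call an initial segment of this order a *top set*. For a top set $S$, let $F^S_{w,l,b}(\mathbf x)$ be the indicator that $(w,\mathbf x,l,b)\in S$.

For $v\in\mathcal V$, let $\nu_v$ be the law, given $v$, of a uniformly chosen member of the losing team. Let $S_v$ be the smallest top set with $\nu_v(S_v)\ge\delta$. The atoms of $\nu_v$ are at most $\delta$, so $\nu_v(S_v)\le2\delta$. Define

$$g_{v,l,b}(\mathbf x)=\mathbb E_{e\ni v}\,F^{S_v}_{w(e),l,b}(\mathbf x^e).$$

The means of these $2k$ functions average to $\nu_v(S_v)$, so each mean is at most $4k\delta=\alpha$. Call $v$ *marked* if $I_i(g_{v,l,b})>\tau$ for some $i,l,b$.

**Lemma 4** *Fewer than half of the vertices in $\mathcal V$ are marked.*

*Proof.* For $w\in\mathcal W$, list all labels $i$ such that $I_i(F^S_{w,l,b})\ge\tau/2$ for some $l$, some $b$ and some top set $S$. We first bound the length of this list.

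Fix $l$ and $b$. As $S$ varies, the functions $F^S_{w,l,b}$ are indicators of nested sets. Group them according to the interval $[r\tau/8,(r+1)\tau/8)$, with $r$ an integer, that contains their mean. Choose one representative from each of the at most $9/\tau$ groups.

Two functions in one group are within $\sqrt{\tau/8}$ in $L^2$. If one of them has $I_i\ge\tau/2$, the representative has $I_i\ge\tau/8$. Each representative has at most $16/\tau$ such labels. The list thus has at most $2k\cdot(9/\tau)(16/\tau)=288k/\tau^2$ entries.

Give each marked $v$ a label $i$ that witnesses its mark. Give each $w$ a uniform label from its list, or any label if the list is empty. For marked $v$, convexity of $I_i$ gives

$$\mathbb E_{e\ni v}\,I_{\pi_e^{-1}(i)}\big(F^{S_v}_{w(e),l,b}\big)>\tau.$$

Each term is at most one. So for a fraction at least $\tau/2$ of the edges at $v$, the label $\pi_e^{-1}(i)$ is on the list of $w(e)$. If half of the vertices were marked, the value would be at least $\tau^3/(1152k)>\zeta$. ∎

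Now condition on an unmarked $v$. Choose an independent uniform role $l'$, and let $\mathcal E$ be the event that the loser of role $l'$ lies in $S_v$. Then $\Pr(\mathcal E)=\nu_v(S_v)\ge\delta$.

The $2k$ edges are independent. By Cauchy–Schwarz, Lemma 3 and the Fact, every role $l$ satisfies

$$\Pr(\mathcal E,\ \text{the winner of role }l\text{ lies in }S_v)=\mathbb E_{l',b}\big\langle g_{v,l',1-b},M^{\otimes N}g_{v,l,b}\big\rangle\le\sqrt{\alpha}\,\sqrt{2\alpha^{6/5}}.$$

The sum of these bounds over $l$ is $\sqrt2k\alpha^{11/10}=\sqrt2\alpha/(12k)\le\delta/2$. Hence, with probability at least $\delta/2$, some loser lies in $S_v$ and no winner does.

In that event $p(A^j)\le k\,p(U^j)$, so the loss is at least $\ln(1+1/k)\ge1/(2k)$. At least half of the vertices are unmarked, and the main list is at least half of the data. Therefore

$$\mathcal L(\mathbf p)\ge\frac12\cdot\frac12\cdot\frac\delta2\cdot\frac1{2k}=\frac{12^{-10}}{64}\,k^{-22}.\qquad∎$$

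### C. Proof of Theorem 3

We reduce from the following gap problem (Chlebík & Chlebíková, 2006). There is an absolute constant $c\in(0,1)$ such that, given a graph $(V,E)$ of maximum degree three and an integer $\kappa$, it is NP-hard to distinguish two cases:

- **Yes:** some vertex cover has size at most $(1-c)\kappa$.
- **No:** every vertex cover has size at least $\kappa$.

We may assume that $E\neq\emptyset$ and that there are no isolated vertices. We may also assume $|E|\le3\kappa$, since otherwise the answer is No. Then $|V|\le6\kappa$.

For a team $X$, write $\theta_X=\ln p(X)$. Define the *gain* of a contest as its log-likelihood plus $\ln2$. If $X$ beats $Y$ and $z=\theta_X-\theta_Y$, the gain is

$$\frac z2-\frac{\psi(z)}2,\qquad\text{where}\quad\psi(z)=2\ln\cosh(z/2).$$

A draw therefore has gain $-\psi(z)$, and we call $\psi(z)$ its *penalty*. The function $\psi$ is even and convex, and $\psi(z)\ge\max(0,|z|-\ln4)$.

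#### C.1. A System of Draws

For units $a$ and $b$, let $\mathcal G_0(a,b)$ be one draw between them. To build $\mathcal G_{i+1}(a,b)$:

1. For each $v\in V$, create a unit $x_v$ and a copy of $\mathcal G_i(x_v,b)$ with new internal units.
2. For each edge $uv$, add $\kappa^i$ draws between $a$ and the team that takes role 1 from $x_u$ and all other roles from $x_v$.

By induction, $\mathcal G_i$ has at most $(9\kappa)^i$ draws, and all its cells communicate in the chain (2).

**Lemma 5** *In the No case, for every $\mathbf p$, the total penalty of $\mathcal G_i(a,b)$ is at least $\kappa^i(\theta_a-\theta_b-2\cdot11^i)$.*

*Proof.* The case $i=0$ is immediate. For the inductive step we may assume $\theta_a>\theta_b$. Write $\theta_v$ for $\theta_{x_v}$.

Penalties are nonnegative, so the copy at $v$ has penalty at least $\kappa^i\big((\theta_v-\theta_b)_+-2\cdot11^i\big)$. The team for an edge $uv$ has strength at most $2\max(p(x_u),p(x_v))$. Each of its draws thus has penalty at least $(\theta_a-\max(\theta_u,\theta_v))_+-3$.

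For any $\eta$, the vertices with $\theta_v>\eta$, together with one endpoint of each edge they miss, form a vertex cover. Hence

$$\#\{v:\theta_v>\eta\}+\#\{uv\in E:\max(\theta_u,\theta_v)\le\eta\}\ge\kappa.$$

Integrating over $\eta\in(\theta_b,\theta_a)$ gives

$$\sum_v(\theta_v-\theta_b)_++\sum_{uv\in E}\big(\theta_a-\max(\theta_u,\theta_v)\big)_+\ge\kappa(\theta_a-\theta_b).$$

The total penalty is therefore at least $\kappa^{i+1}(\theta_a-\theta_b-12\cdot11^i-9)$. Finally, $12\cdot11^i+9\le2\cdot11^{i+1}$. ∎

**Lemma 6** *In the Yes case, suppose that the cells of $a$ have strength $e^y>1$ and those of $b$ have strength $1$. The internal cells of $\mathcal G_i(a,b)$ can be given strengths in $\{1,e^y\}$ so that at most $((1-c)\kappa)^i$ draws have $|z|=y$, and all others have $|z|\le\ln k$.*

*Proof.* The case $i=0$ is immediate. For the inductive step, fix a cover of size at most $(1-c)\kappa$. If $v$ is in the cover, give the cells of $x_v$ strength $e^y$ and recurse. Otherwise give strength $1$ to $x_v$ and to its whole copy, whose draws then have $z=0$. Every edge team contains a cell of strength $e^y$, so its strength lies between $p(a)/k$ and $p(a)$. ∎

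#### C.2. The Reduction

We use positive integers $D,R,Q$ that depend only on $k$ and $\varepsilon$ and are chosen below. Put $\omega=\kappa^D$.

Create units $t=v_0,v_1,\dots,v_Q=s$ and one further unit $r$. For $l\in[k]$, let $X_l$ be the team that takes role $l$ from $t$ and the other roles from $s$. The data have four parts.

1. For $i=1,\dots,Q$, unit $v_i$ beats $v_{i-1}$ in $\omega$ contests.
2. Unit $r$ beats $s$ in $k\omega$ contests, and each $X_l$ beats $r$ in $\omega$ contests.
3. Unit $r$ has $R\omega$ draws with $s$, and $R\omega$ draws with each $X_l$.
4. There is one copy of $\mathcal G_D(s,t)$.

In parts 1 and 2, each cell of $s$ or $r$ wins and loses $k\omega$ times. Each cell of $v_0,\dots,v_{Q-1}$ wins and loses $\omega$ times. These two parts also make all their cells communicate. The data are thus balanced $k$-role data, and their size is polynomial.

#### C.3. The No Case Gives (b)

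Fix $\mathbf p$, and put

$$y=\theta_s-\theta_t,\qquad\chi(y)=\ln\frac{k-1+e^{-y}}k,\qquad\phi(y)=y+k\chi(y).$$

The average of $p(X_l)$ over $l$ is $p(s)e^{\chi(y)}$. Each contest has gain at most $z/2$. By telescoping and Jensen's inequality, parts 1 and 2 together have gain at most

$$\frac\omega2\Big(y+\sum_{l=1}^k(\theta_{X_l}-\theta_s)\Big)\le\frac\omega2\,\phi(y).\tag{5}$$

It suffices to show that the penalties of parts 3 and 4 are at least this large. Let $y_0=4\cdot11^D$.

*Case $y\ge y_0$.* Here $\phi(y)\le y$. By Lemma 5, part 4 has penalty at least $\omega(y-y_0/2)\ge\omega y/2$.

*Case $y<y_0$.* Some $p(X_l)$ is at most the average and some is at least the average. So some $l$ has $|\theta_{X_l}-\theta_s|\ge|\chi(y)|$. By convexity, part 3 has penalty at least

$$R\omega\big(\psi(\theta_{X_l}-\theta_r)+\psi(\theta_r-\theta_s)\big)\ge2R\omega\,\psi(\chi(y)/2).$$

We therefore need $\phi(y)\le4R\,\psi(\chi(y)/2)$. Both sides vanish at $y=0$. Elsewhere the quotient $\phi(y)/\psi(\chi(y)/2)$ is continuous, and we bound it as follows.

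- It has a finite limit at $0$, because $\phi(0)=\phi'(0)=0$ and $\chi'(0)\ne0$.
- It tends to $2(k-1)$ as $y\to-\infty$. Hence on $(-\infty,1]$ it is bounded by a constant depending only on $k$.
- On $[1,y_0]$ it is at most $y_0/\psi(\chi(1)/2)$.

So some $R=O_k(11^D)$ suffices.

In both cases the total gain is at most zero. Thus $\mathcal L(\mathbf p)\ge\ln2=\mathcal L(\mathbf u)$.

#### C.4. The Yes Case Gives (a)

Let $K=\lceil3/\varepsilon\rceil$. Give the cells of $v_i$ strength $K^i$, and the cells of $r$ strength $K^Q$. Assign the internal cells of part 4 by Lemma 6, with $y=Q\ln K$. The range is $B=K^Q$.

Each of the $Q\omega$ contests in part 1 has loss at most $1/K$. Parts 2–4 contain at most $n_0\omega$ contests, where

$$n_0=2k+2(k+1)R+2\cdot9^D.$$

Each of these has loss at most $\ln(1+k)$, except that at most $(1-c)^D\omega$ draws each lose up to $y$ more. Since $n\ge Q\omega$,

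$$\mathcal L_B^*\le\frac1K+\frac{n_0\ln(1+k)}Q+(1-c)^D\ln K.$$

Choose $D=\lceil c^{-1}\ln(3\varepsilon^{-1}\ln K)\rceil$, then $R$ as in Section C.3, and then $Q=\lceil3n_0\ln(1+k)/\varepsilon\rceil$. Each of the three terms is at most $\varepsilon/3$. Finally, $D=O(\ln(1/\varepsilon))$, so $\ln B=Q\ln K=O_k(\varepsilon^{-C})$ for an absolute constant $C$. ∎
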